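\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\simp}{\;\Leftrightarrow\;}
\newcommand{\com}{\;\rule{1pt}{7pt}\;}
\newcommand{\CT}{\mathcal{CT}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\lnk}{\mathit{link}}
\newcommand{\mrk}{\mathit{mark}}
\newcommand{\val}{\mathit{val}}
\newcommand{\pf}{\medskip\noindent{\bf Proof.} }
\newcommand{\hd}[1]{\medskip\noindent{\bf #1} }

\begin{document}

\title{Will One Rule Behave? The Limits of Termination Analysis for a Linear Recursive Rule with Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the smallest recursive programs of Constraint Handling Rules (CHR): one simplification rule with one head, a guard and one recursive call. We ask if it is decidable whether such a rule terminates for all goals. Goals may contain several calls, and failure counts as termination.

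For equations over finite terms, we answer the question for every finite signature with a constant. If no function symbol has more than one argument, we give a decidable condition that is necessary and sufficient for non-termination. For all other such signatures, termination is $\Pi^0_2$-complete, that is, as hard as for arbitrary programs. For one binary Horn clause, which has no guard, the problem is known to be decidable.

Termination of one rule is also $\Pi^0_2$-complete for linear inequalities over the rationals, the reals and the integers. For these three domains we confirm Fr\"uhwirth's conjecture that one cannot decide whether some constraint satisfies his misbehavior condition.
\end{abstract}

\section{Introduction}

A program that consists of one linear recursive rule has no case distinction. It repeats the same step until it stops. One may therefore hope for an exact termination analysis of such programs.

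Fr\"uhwirth~\cite{behave} studied this class of programs in Constraint Handling Rules (CHR)~\cite{book}. He gave a \emph{misbehavior condition} on a rule and an additional constraint $Q$ that guarantees non-termination or failure. He asked how $Q$ can be found, conjectured that this is undecidable, and asked whether his theorem has some kind of converse. Behind these questions lies a more basic one: can any effective analysis tell which of these rules terminate?

The difficulty comes from the interplay of guard and body. A guard \emph{asks} whether a constraint already follows from what is known. A body \emph{tells} new constraints.

\begin{example}\label{ex:intro}{\rm
The following rule asks for one successor symbol and then tells the next one:
\[p(X) \simp X{=}s(Y) \com Y{=}s(Z)\land p(Z).\]
Every goal with a single call of $p$ terminates. The rule uses up the given successors and then fails or stops at the guard.

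The goal $p(s(X))\land p(X)$ does not terminate. The first call tells the successor that the second call is waiting for. The second call then does the same for the first, and so on. The infinite computation is caused by the way the goal shares its variables. An exact analysis has to account for all such ways.
}\end{example}

We obtain the following results on termination of one linear direct recursive rule for all goals.
\begin{itemize}
\item For equations over finite terms of a finite signature with a constant, termination is decidable if all function symbols have arity at most one (Theorem~\ref{th:unary}). Otherwise it is $\Pi^0_2$-complete (Theorem~\ref{th:terms}).
\item For linear inequalities over $\QQ$, $\RR$ or $\ZZ$, termination is $\Pi^0_2$-complete, even for rules whose application never fails (Theorem~\ref{th:arith}).
\item In these arithmetic domains, the existence of a constraint $Q$ on the head variables that satisfies the misbehavior condition is undecidable. Some non-terminating rule has no first-order definable $Q$ (Theorem~\ref{th:Q}).
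\end{itemize}
In the $\Pi^0_2$-complete cases, neither termination nor non-termination has a sound and complete proof method with finite, effectively checkable certificates.

\hd{Related Work.}
Sufficient conditions for misbehavior of CHR rules are given in~\cite{devil,behave}, and for non-termination of binary constraint logic programs in~\cite{payet}. Decidable fragments of CHR without function symbols are studied in~\cite{gabbrielli}. Termination of one term rewriting rule is undecidable~\cite{dauchet}, but such a rule can be applied at every position of a term.

The closest work on finite terms concerns one binary Horn clause. Devienne, Leb\`egue and Routier~\cite{dlr} proved that its halting problem is undecidable \emph{for a given goal}. They encode Conway's iterations~\cite{conway} by traversing a shared list at different speeds. We use this idea in Section~\ref{sec:terms}. Their result does not extend to all goals. A Horn clause loops for some goal exactly if it loops for the most general goal, and halting is decidable for goals without repeated variables~\cite{devienne}. Our contribution is to show that a guard can force the necessary sharing in every non-terminating goal.

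The closest work on arithmetic concerns linear constraint loops. Their termination was recently shown to be decidable over $\RR$~\cite{kowR}, coNP-complete over $\QQ$ and $\RR$~\cite{wang,zhao}, and undecidable over $\ZZ$~\cite{kowZ}, where it is $\Pi^0_2$-complete~\cite{zhao}. Such a loop diverges if \emph{some} sequence of values stays within the guard. A CHR rule continues only if \emph{all} values allowed by the store satisfy the guard. We show that this difference destroys decidability over $\QQ$ and $\RR$. The misbehavior condition is akin to closed recurrence sets~\cite{chen}. Monniaux~\cite{monniaux} proved that the existence of polyhedral invariants is undecidable for linear programs with several control locations. Theorem~\ref{th:Q} concerns one convex rule.

\hd{Overview of the paper.}
Section~\ref{sec:prelim} fixes the semantics and the constraint systems. Section~\ref{sec:unary} gives the exact condition for unary function symbols. Section~\ref{sec:terms} treats all other signatures. Section~\ref{sec:arith} treats linear arithmetic and the misbehavior condition. These three sections can be read independently. We close with conclusions and open problems.

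\section{Preliminaries}\label{sec:prelim}

\subsection{Syntax and Operational Semantics}

In this paper a \emph{rule} is a linear direct recursive simplification rule
\[r: H \simp C \com B\land H_1.\]
The \emph{head} $H$ and the \emph{recursive call} $H_1$ are atoms of the same user-defined predicate $p$. The \emph{guard} $C$ and the \emph{body constraint} $B$ are conjunctions of built-in constraints. A \emph{goal}, or \emph{state}, is a finite conjunction of $p$-atoms and built-in constraints. The built-in constraints $G_{bi}$ of a state $G$ form its \emph{store}.

We use the semantics of~\cite{behave}, for a constraint theory $\CT$. Take a fresh variant of $r$ with variables $\bar x$. If
\[\CT\models \exists(G_{bi})\land\forall\big(G_{bi}\to\exists\bar x\,(H{=}A\land C)\big),\]
then there is a \emph{step}
\[(A\land G)\mapsto(B\land H_1\land G\land H{=}A\land C).\]
A state with an unsatisfiable store is \emph{failed} and allows no step. The rule \emph{terminates} if no goal has an infinite computation.

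An atom of the initial goal and the calls that successively replace it form a \emph{thread}. A thread is \emph{active} in a computation if it makes infinitely many steps. Every infinite computation has an active thread.

\subsection{Constraint Systems}

For \emph{finite terms} we fix a finite signature $\Sigma$ with a constant $0$. The built-in constraints are equations, and $\CT$ is Clark's equality theory. It says that function symbols are injective, that different symbols have disjoint ranges, and that nothing is a proper subterm of itself. A store is satisfiable iff it is unifiable. If $\theta$ is its idempotent most general unifier (mgu), then the store implies $t=t\theta$ for all terms $t$. It implies $\exists\bar y\,C$, for fresh $\bar y$, iff $C\theta$ can be solved by binding only $\bar y$.

For \emph{linear arithmetic} we fix one of the domains $\QQ$, $\RR$, $\ZZ$, and $\CT$ is its first-order theory with addition and order. The built-in constraints are linear equations and non-strict linear inequalities with integer coefficients.

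\begin{lemma}\label{lem:upper}{\rm
In each of these systems, termination is in $\Pi^0_2$.

\pf Up to renaming, a state has finitely many successors, and they are computable. By K\"onig's lemma, a rule terminates iff for every goal there is an $n$ such that the goal has no computation of length $n$.
\qed}\end{lemma}

\subsection{Counter Machines}

A machine with $k$ counters has finitely many states, among them a start state $q_0$. Let $\pi_1=2,\dots,\pi_k$ be the first $k$ primes. A configuration is a pair $(q,n)$ with $n\ge1$. Counter $i$ is the exponent of $\pi_i$ in $n$. Each non-final state $q$ has one instruction:
\begin{itemize}
\item $\mathit{inc}(i,q')$ leads to $(q',\pi_i n)$.
\item $\mathit{dec}(i,q',q'')$ leads to $(q',n/\pi_i)$ if $\pi_i$ divides $n$, and to $(q'',n)$ otherwise.
\end{itemize}
A configuration with a final state is its own successor. Counter machines compute all partial recursive functions~\cite{minsky}. We write $W_e$ for the $e$-th recursively enumerable set. The set of all $e$ for which $W_e$ is infinite is $\Pi^0_2$-complete~\cite{rogers}.

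\section{An Exact Condition for Unary Function Symbols}\label{sec:unary}

In this section every symbol of $\Sigma$ is unary or a constant. This covers numbers in successor notation. A term is a word of unary symbols followed by a variable or a constant. An infinite word is regarded as an infinite term.

By introducing variables we make all equations \emph{flat}, that is, of the form $U{=}V$, $U{=}a(V)$ or $U{=}c$. We also bring the rule into the form
\[p(\bar X)\simp C\com B\land p(\bar X'),\]
where the variables in $\bar X,\bar X'$ are distinct and $\bar X'$ does not occur in $C$.

\subsection{Lemmata}

We view a set of flat equations as a graph. Its vertices are the variables and an extra vertex $\bot$. The equation $U{=}V$ is an edge of weight $0$. The equation $U{=}a(V)$ is an edge of weight $1$ from $U$ to $V$, and $U{=}c$ is an edge of weight $1$ from $U$ to $\bot$. Paths may traverse an edge backwards, with the opposite weight. A \emph{height function} $h$ assigns integers to the vertices such that $h$ increases along each edge by its weight. The \emph{top} of a connected subgraph is its greatest height.

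\begin{lemma}\label{lem:height}{\rm
Let $S$ be a finite set of flat equations.
\begin{enumerate}
\item[(a)] $S$ is satisfiable iff it has a height function and a solution in possibly infinite terms.
\item[(b)] In that case its mgu is ground on the component of $\bot$, where $\bot$ is at the top. Each other component has its own root variable $z$. A vertex $v$ of it is mapped to $w(z)$, where the length of $w$ is the top minus $h(v)$.
\item[(c)] Let $C$ be a flat guard such that $S\land C$ is satisfiable. Then $S$ implies $C$, with its local variables existentially quantified, iff adding $C$ joins no two components of $S$ and raises the top of none.
\end{enumerate}

\pf A ground solution gives a height function, namely minus the size of the term. Conversely, unification merges the ends of edges of weight $0$ and the targets of edges of weight $1$ with a common source. Merged vertices have the same height and the same value in the infinite solution. So there is no clash and no cycle. In the end each vertex has at most one outgoing edge. Hence each component is a tree directed towards a root at its top. This proves (a) and (b). The guard is implied iff the root variables remain distinct and unbound when it is added. By (b), this is the condition in (c).
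\qed}\end{lemma}

We now unfold the rule in both directions. For each $n\in\ZZ$, \emph{step $n$} consists of a copy $C_n\land B_n$ of $C\land B$ and the equations $\bar X'_n=\bar X_{n+1}$. The variables of the copy have \emph{time} $n$. We treat $\bot$ as an extra argument that is passed on unchanged.

Let $\Gamma$ be the graph of all steps. Let $\Gamma[i,n)$ be the graph of the steps $i,\dots,n-1$, including the vertices $\bar X_i$ and $\bar X_n$. Put $\Gamma_n=\Gamma[-\infty,n)$. A thread that has made $n$ steps contributes a copy of $\Gamma[0,n)$ to the store. This copy meets the rest of the store only in $\bar X_0$. An infinite component of $\Gamma$ is called a \emph{strand}.

\begin{lemma}\label{lem:strand}{\rm
There are finitely many strands. For some $m\ge1$, each of them is invariant under the shift $\tau$ by $m$ steps. There is an $\ell$ such that any two vertices of a strand with times in $[i,j]$ are connected within $\Gamma[i-\ell,j+\ell)$. Each strand $K$ contains exactly one infinite component $K_n$ of $\Gamma_n$.

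\pf A strand contains two copies of some variable, so it is invariant under a shift by some $d>0$. The copies of that variable then lie in at most $d$ components. This gives the first two claims.

Fix a vertex $v$ of a strand. Choose a path from $v$ to $\tau v$, and a path from $v$ to each of the finitely many $\tau$-orbits in the strand. Concatenating shifts of these paths gives $\ell$. Hence all vertices of $K$ with time at most $n-\ell$ are connected in $\Gamma_n$. Only finitely many other vertices of $K$ belong to $\Gamma_n$.
\qed}\end{lemma}

For the rest of this subsection assume that every finite part of $\Gamma$ is satisfiable. Then all cycles have weight $0$, and we fix a height function $h$ on $\Gamma$. The number
\[\delta_K=h(\tau v)-h(v)\]
is the same for all vertices $v$ of a strand $K$. We call it the \emph{drift} of $K$. A strand is \emph{positive} if its drift is. The strand of $\bot$ has drift $0$.

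When a finite part of $\Gamma$ grows, the word that its mgu assigns to a variable $v$ can only be extended. We call the limit the \emph{word of $v$}. It does not change when $v$ is shifted in time.

Let $K$ be positive. By Lemma~\ref{lem:height}(b), the word of each $v\in K$ is infinite. We number its letters by the \emph{positions} $h(v)+1,h(v)+2,\dots$. By the same lemma, the words of two vertices agree above the top of any path between them. Applied to $v$ and $\tau v$, this shows that the word of $v$ has period $\delta_K$ above that top. So there is a word $\omega_K:\ZZ\to\Sigma$ with period $\delta_K$ that eventually agrees with the word of each vertex of $K$.

Let $t_K(n)$ be the top of $K_n$. Let $g_K(n)$ be the top of the component of $\Gamma_n\cup C_n$ that contains $K_n$. Then
\[t_K(n)\le g_K(n)\le t_K(n+1),\]
and both functions grow by $\delta_K$ when $n$ grows by $m$. We say that $K$ \emph{writes} position $x$ in step $n$ if $g_K(n)<x\le t_K(n+1)$. Thus the body tells a letter that the guard has not asked for.

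\begin{lemma}\label{lem:trunc}{\rm
For all sufficiently large $L$ and all $n$, the components of $\Gamma[n-L,n)$ that meet $\bar X_n$ are the following.
\begin{enumerate}
\item[(a)] The finite components of $\Gamma_n$ that meet $\bar X_n$. They do not meet $\bar X_{n-L}$.
\item[(b)] One \emph{main part} for each strand $K$. It contains $K_n\cap\bar X_n$ and all vertices of $K$ with times in $[n-L+\ell,n-\ell]$, and it meets $\bar X_{n-L}$. If $K$ is positive, its top is $t_K(n)$. Otherwise its top is at least the height of each vertex of $K$ with time $n$.
\end{enumerate}

\pf By shifting, it suffices to consider one $n$. Part (a) concerns only finitely many finite components. For (b), the set $K_n\cap\bar X_n$ is not empty, since $\bar X_n$ separates the past from the future. Choose paths in $K_n$ from its vertices to one vertex with time at most $n-\ell$. If $K$ is positive, do the same for a vertex at the top of $K_n$. Take $L$ so large that these paths have times at least $n-L+\ell$. Lemma~\ref{lem:strand} then gives the main part. It meets $\bar X_{n-L}$ because $K_n$ is connected and infinite. If $\delta_K\le0$, then $h(\tau^{-j}v)\ge h(v)$ for $j\ge0$. For $v$ with time $n$ and large $L$, one of these shifts lies in the main part.
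\qed}\end{lemma}

\subsection{Non-Termination Theorem}

The third condition below is the essential one. It says that whatever is consumed must be produced by a strand that is at least as fast.

\begin{theorem}\label{th:unary}{\rm
Let all symbols of $\Sigma$ have arity at most one. A rule over finite terms has a non-terminating goal, possibly with several $p$-atoms, iff the following conditions hold.
\begin{enumerate}
\item[(U1)] Every finite part of $\Gamma$ is satisfiable.
\item[(U2)] $C_0$ joins no finite component of $\Gamma_0$ to another component of $\Gamma_0$, and it raises the top of no finite component.
\item[(U3)] For every positive strand $K$ and every position $x$, some strand $K'$ with $\delta_{K'}\ge\delta_K$ writes a position $x'$ such that $\omega_{K'}(x'+i)=\omega_K(x+i)$ for all $i\in\ZZ$.
\end{enumerate}
These conditions are decidable.

\pf We prove necessity, sufficiency and decidability in turn.

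\hd{Necessity.} Consider an infinite computation. An active thread shows (U1). After many steps of this thread, the components of Lemma~\ref{lem:trunc}(a) are components of the whole store. So (U2) follows from Lemma~\ref{lem:height}(c).

Call a component of a store \emph{old} if it contains a vertex of the goal, including the vertices $\bar X_0$ of the threads. Main parts lie in old components. Old components can merge only finitely often. We consider only steps so late that no more such merges occur, that inactive threads have stopped, and that Lemma~\ref{lem:trunc} applies to all active threads.

For each $N$, consider the first state in which some thread has made $N$ steps. This is the same thread $A$ for infinitely many $N$. Let $K$ be a positive strand, and let $O$ be the old component that contains its main part in $A$. We measure positions by one height function on the union of all stores. On each copy of a strand, this only adds a constant to the heights. All positive strands of active threads with main part in $O$ then have the same periodic word. Indeed, they are connected by fixed paths in the store, and their words agree above the tops of these paths.

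Suppose that step $n$ of some thread raises the top of $O$ from $a$ to $a'$. No old components merge. So a vertex at the new top lies in $K'_{n+1}$, for a strand $K'$ of this thread whose main part was already in $O$. In non-positive strands, the heights at times $\ge0$ are bounded above. Hence $K'$ is positive if $a$ is large. The guard cannot raise the top of $O$, by Lemma~\ref{lem:height}(c). Therefore
\[g_{K'}(n)\le a<a'\le t_{K'}(n+1).\]
So every sufficiently large position up to the top of $O$ has been written by a positive strand in $O$.

When $A$ is the first to make $N$ steps, the top of $O$ is at least $\delta_KN/m-c_1$. Strands of smaller drift have only written positions up to $(\delta_K-1)N/m+c_2$. Here $c_1$ and $c_2$ are constants. For large $N$, the gap between these bounds contains a full period of $\omega_K$. Its positions were written by strands of drift at least $\delta_K$. This proves (U3).

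\hd{Sufficiency.} Each thread of our goal consists of an atom $p(\bar X_0)$ and a copy of the equations $\Gamma[-L,0)$, for large $L$. If there is no positive strand, we take one thread. By (U1), (U2) and Lemmata~\ref{lem:height}(c) and~\ref{lem:trunc}, it runs forever.

Otherwise put two positive strands into one class if their periodic words differ by a shift. Name each class by a representative word $\omega$, and let $\delta_\omega$ be its greatest drift. To \emph{align} a strand $K$ of the class means to add a constant to its heights such that $\omega_K=\omega$. An alignment can be lowered by any multiple of $\delta_K$.

For each class $\omega$ and each residue $\rho$ modulo $\delta_\omega$ we take one thread $A_{\omega,\rho}$. By (U3), one of its strands has class $\omega$ and drift $\delta_\omega$, and can be aligned to write all positions congruent to $\rho$. Call this strand the \emph{leader} of the thread. There is a constant $c$ such that
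\begin{equation}\label{eq:lead}
n/m\le x/\delta_\omega+c
\end{equation}
whenever a leader of class $\omega$ writes $x$ in step $n$. In each thread, align every other positive strand $K'$, say of class $\omega'$, so low that
\begin{equation}\label{eq:lag}
g_{K'}(n)\le\delta_{\omega'}(n/m-c-1)\quad\text{for all }n\ge0.
\end{equation}
This is possible because $\delta_{K'}\le\delta_{\omega'}$.

For each positive strand of each thread, pick a vertex $v$ of its main part. Choose a position $P$ above all these vertices, beyond which their words agree with the words of their classes. Add the equations $v=u_v(Z_\omega)$ to the goal. Here $u_v$ is the word of $v$ up to position $P$, and $Z_\omega$ is one new variable for the class.

No store can be unsatisfiable. The equations of the positive strands and the added equations have a height function, given by the alignments. They are solved by the infinite words of their vertices. So Lemma~\ref{lem:height}(a) applies to them. The remaining equations share no variable with them and are satisfiable by (U1).

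It remains to show that some thread can always make a step. By (U2) and Lemma~\ref{lem:trunc}, a guard never joins two components of the store, and it can only raise the top of the component of some $Z_\omega$. Let $T_\omega$ be the current top of this component. Choose $\omega$ with minimal $T_\omega/\delta_\omega$, and put $x=T_\omega+1$. Some thread has a leader $K$ of class $\omega$ that writes $x$, say in step $n$. Let $n'\ge0$ be the next step of this thread. Since $t_K(n')\le T_\omega<x\le t_K(n+1)$, we have $n'\le n$. Hence $g_K(n')\le g_K(n)\le T_\omega$. For every other positive strand $K'$ of the thread, (\ref{eq:lead}) and (\ref{eq:lag}) give
\[g_{K'}(n')\le\delta_{\omega'}(x/\delta_\omega-1)\le\delta_{\omega'}T_\omega/\delta_\omega\le T_{\omega'}.\]
So the guard raises no top, and it is implied by Lemma~\ref{lem:height}(c).

\hd{Decidability.} Paths in $\Gamma$, in $\Gamma_0$ and in $\Gamma_0\cup C_0$ are runs of one-counter automata whose counter holds the time. By Parikh's theorem~\cite{parikh}, the letter counts of a context-free language form an effectively semilinear set. So for each of these graphs and any two rule variables $U,V$, we can compute a Presburger formula in $i,j,w$ which says that a path of weight $w$ leads from $U_i$ to $V_j$.

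Condition (U1) holds iff all cycles of $\Gamma$ have weight $0$ and $C\land B\land\bar X{=}\bar X'$ is solvable in possibly infinite terms. One direction is Lemma~\ref{lem:height}(a). For the other, assign to each vertex its word, completed by $0$ if it is finite and does not end in a constant. This solves $\Gamma$ and does not depend on time. The first test is a Presburger sentence, and the second is unification without occurs check.

If (U1) holds, the Presburger formulas decide (U2). They also yield $m$, the strands, their drifts, and the functions $t_K$ and $g_K$ over one period. One period of $\omega_K$ is found by unifying growing finite parts of $\Gamma$, until $\delta_K$ letters above the top of a path from $v$ to $\tau v$ are known. By periodicity, (U3) is then a finite test.
\qed}\end{theorem}

\begin{example}{\rm
The running example of~\cite{behave} is
\[\mathit{double}(X,Y)\simp X{=}s(X_1)\com Y{=}s(s(Y_1))\land\mathit{double}(X_1,Y_1).\]
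Conditions (U1) and (U2) hold. The strand of $X$ has drift $1$ and writes nothing. The strand of $Y$ has drift $2$ and writes every position. So (U3) holds, and some goal does not terminate. Now consider
\[\mathit{half}(X,Y)\simp X{=}s(s(X_1))\com Y{=}s(Y_1)\land\mathit{half}(X_1,Y_1).\]
Its only strand of drift $2$ writes nothing. So every goal terminates, however many calls it contains and however they share variables.

The rule of Example~\ref{ex:intro} has one positive strand, which writes every second position. Its periodic word is constant, so (U3) holds.
}\end{example}

\section{Undecidability for All Other Signatures}\label{sec:terms}

Now let $\Sigma$ contain a symbol of arity at least two. By filling its further arguments with $0$ we obtain a binary constructor $f$. We write $[t_1,\dots,t_n]$ for the list $f(t_1,\dots f(t_n,0)\dots)$, and $1$ for $[0]$.

Given $e$, we construct a counter machine with final states $q_+$ and $q_-$. Started in $q_0$ with $x$ in its first counter, it first clears all other counters. It reaches $q_-$ if $x$ is odd. It reaches $q_+$ if $x$ is even and $x/2\in W_e$. Otherwise it reaches no final state. Let $k$ be its number of counters, and put $\pi_0=1$.

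A \emph{cell} is a list with one entry, called a \emph{field}, for each of the names
\[\nxt,\quad \lnk_0,\dots,\lnk_k,\quad \mrk_0,\dots,\mrk_k,\quad \val_q\ \text{ for each state } q.\]
A \emph{pattern} is a cell whose fields are fresh variables. The rule $r_e$ is
\[p(U,V_0,\dots,V_k)\simp C\com B\land p(\nxt(U),V_{0,\pi_0},\dots,V_{k,\pi_k}).\]
The guard $C$ asks that $U$ is a cell whose marks are all $0$. Its other fields are local variables that occur nowhere else.

Write $V_{i,0}$ for $V_i$. The body constraint $B$ equates $U$, and each $V_{i,j}$ with $0\le j<\pi_i$, to a pattern of its own. Expressions like $\nxt(U)$ denote the variables of these patterns. In addition, $B$ contains the following equations.
\begin{enumerate}
\item[(B1)] For $0\le i\le k$ and $0\le j<\pi_i$:
\[\lnk_i(U)=V_i,\qquad \nxt(V_{i,j})=V_{i,j+1},\qquad \mrk_i(V_{i,j})=0.\]
\item[(B2)] For $1\le i<j\le k$: $\ \lnk_i(V_j)=\lnk_j(V_i)$.
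\item[(B3)] If $q$ has the instruction $\mathit{inc}(i,q')$: $\ \val_q(U)=\val_{q'}(V_i)$.\\
If $q$ has the instruction $\mathit{dec}(i,q',q'')$:
\[\val_q(V_i)=\val_{q'}(U),\qquad \val_q(V_{i,j})=\val_{q''}(V_{i,j})\ \text{ for }0<j<\pi_i.\]
\item[(B4)] $\val_{q_+}(U)=0$, $\ \val_{q_-}(U)=1$, $\ \val_{q_0}(U)=\val_{q_0}(V_0)$.
\end{enumerate}
In the intended goal, all arguments run along one chain of cells. When $U$ is at cell $n$, then $V_i$ is at cell $\pi_in$ for $i\ge1$, and $V_0$ is a fixed distance ahead of $U$. The equations then say that the outcome of the machine is periodic in $n$.

\subsection{Lemmata}

\begin{lemma}\label{lem:goal}{\rm
If $W_e$ is finite, then $r_e$ has a non-terminating goal with one $p$-atom.

\pf Let $c(q,n)$ be $0$ if the machine reaches $q_+$ from $(q,n)$, and $1$ otherwise. Choose a power of two $\kappa\ge\pi_k$ that exceeds $4^y$ for all $y\in W_e$. Then $c(q_0,n)$ depends only on $n$ modulo $\kappa$. The goal is
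\[p(N_1,N_{1+\kappa},N_{\pi_1},\dots,N_{\pi_k}),\]
with equations saying that, for $1\le n\le\kappa$, $N_n$ is a cell with next field $N_{n+1}$ and all marks $0$. For larger $n$, let $N_{n+1}$ denote $\nxt(N_n)$ as well.

In step $n\ge1$ we have $U=N_n$, $V_0=N_{n+\kappa}$, and $V_i=N_{\pi_in}$ for $i\ge1$. For $n\le\kappa$, the guard follows from the goal. For $n>\kappa$, the field $\mrk_0(N_n)$ was set in step $n-\kappa$, and $\mrk_i(N_n)$ was set in step $\lfloor n/\pi_i\rfloor$. So the guard is always implied.

To solve the store after any given number of steps, choose a large $J$ and put $N_n=0$ for $n>J$. For $n=J,\dots,1$, let $N_n$ be the cell with
\[\nxt=N_{n+1},\quad\lnk_0=N_{n+\kappa},\quad\lnk_i=N_{\pi_in}\ (i\ge1),\quad\val_q=c(q,n),\]
and all marks $0$. Equations (B1), (B2) and (B4) hold by construction. Equations (B3) hold because $c$ is invariant under machine steps.
\qed}\end{lemma}

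For the converse we have to control arbitrary goals. The next lemma says that a mark cannot arise by accident. We omit the guards of earlier steps from the store. They are implied, and their local variables occur nowhere else.

\begin{lemma}\label{lem:mark}{\rm
Let a store in a computation of $r_e$ have mgu $\theta$ and imply the guard for an atom with first argument $U$. Then for each $i$ we have $U\theta=t\theta$, where $t$ is a subterm of the initial goal or a variable $V_{i,j}$, $j<\pi_i$, of an earlier step.

\pf Suppose this is false for some $i$. Let $v$ be the cell $U\theta$. Define a map $\varphi$ on terms by recursion on their size. It fixes variables. On a term other than $v$, it commutes with the outermost function symbol. The term $\varphi(v)$ is the cell obtained by applying $\varphi$ to the fields of $v$ and then setting $\mrk_i$ to $1$.

Call a variable \emph{exceptional} if it is the field $\mrk_i$ of a body pattern whose value under $\theta$ is $v$. By assumption, such a pattern does not belong to a variable $V_{i,j}$. So an exceptional variable occurs only in its pattern. Put $X\theta'=1$ if $X$ is exceptional, and $X\theta'=\varphi(X\theta)$ otherwise.

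We claim that $t\theta'=\varphi(t\theta)$ for each side $t$ of an equation in the store. For a term of the goal this follows by induction, since none of its subterms has value $v$. It is clear for $0$, for $1$ and for variables that are not exceptional. For a pattern, the proper suffixes are lists shorter than a cell, so their values differ from $v$. Hence $\varphi$ acts field by field, and it overwrites $\mrk_i$ exactly if that variable is exceptional. This proves the claim.

Thus $\theta'$ solves the store. But $U\theta'=\varphi(v)$ has the mark $1$. So the guard is not implied, a contradiction.
\qed}\end{lemma}

\subsection{Main Undecidability Theorem}

\begin{theorem}\label{th:terms}{\rm
Let $\Sigma$ contain a constant and a symbol of arity at least two. Then termination of one rule over finite terms is $\Pi^0_2$-complete. This holds even if the guard only matches one argument against a term without repeated variables. It also holds if only goals with one $p$-atom are admitted.

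\pf By Lemmata~\ref{lem:upper} and~\ref{lem:goal}, it suffices to show that $W_e$ is finite if any goal has an infinite computation with $r_e$.

Each store of such a computation is satisfiable. By compactness, there is a model of Clark's equality theory with an assignment that satisfies all these stores. We work in this model. Fields of cells are well defined there, and no element is a proper subterm of itself. Write $\sigma$ for $\nxt$ and $d_i$ for $\lnk_i$.

Call a cell \emph{visited} if it is the value of $U$ in a step of an active thread. Each active thread visits a sequence $u,\sigma u,\sigma^2u,\dots$ of distinct cells. For visited $u$, (B1) and the recursive call show that all $\sigma^nd_iu$ are cells and that
\begin{equation}\label{eq:comm}
d_i\sigma u=\sigma^{\pi_i}d_iu.
\end{equation}

\hd{Step 1: Links lead to visited chains.}
Consider the cells whose $\sigma$-iterates are all cells. Call two of them, $u$ and $v$, equivalent if $\sigma^au=\sigma^bv$ for some $a,b\ge0$. Let $\mathcal P$ be the set of classes of visited cells. It is finite, since there are finitely many threads. By (\ref{eq:comm}), each $d_i$ induces a map from $\mathcal P$ to the set of all classes.

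Each class in $\mathcal P$ contains infinitely many visited cells. Only finitely many of them are values of subterms of the goal or of variables of inactive threads. By Lemma~\ref{lem:mark}, the class therefore contains the value of a variable $V_{i,j}$ of an active thread. This value is $\sigma^jd_iu$ for a visited $u$. Hence $\mathcal P\subseteq d_i(\mathcal P)$. Since $\mathcal P$ is finite, $\mathcal P=d_i(\mathcal P)$. So for visited $u$, the cell $\sigma^nd_iu$ is visited for all large $n$.

\hd{Step 2: A closed set of visited cells.}
Let $Z$ be the set of unvisited cells of the form $d_iu$ with $u$ visited. By (\ref{eq:comm}) and Step~1, each thread contributes only finitely many such cells. So $Z$ is finite. From each element of $Z$, iterating $\sigma$ leads to a visited cell.

Suppose that from every visited cell we could reach $Z$ by applying $\sigma,d_0,\dots,d_k$. Then we could alternate between visited cells and $Z$ forever. Some element of $Z$ would be a proper subterm of itself, which is impossible. So there is a visited cell $w$ such that the set $M$ of all cells reached from $w$ by these maps contains only visited cells. On $M$, the maps $d_1,\dots,d_k$ commute by (B2).

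\hd{Step 3: Periodicity.}
Write $y(u)$ for $\val_{q_0}(u)$. On $M$, the map $d_0$ commutes with $\sigma$ by (\ref{eq:comm}) and preserves $y$ by (B4). Let $u\in M$. Two of the cells $u,d_0u,d_0^2u,\dots$ are equivalent. So for one of them, say $z$, we have $\sigma^az=d_0^j\sigma^bz$ with $j\ge1$. If $a\le b$, then $\sigma^az$ is a proper subterm of itself. Thus $a>b$, and the sequence $y(\sigma^nu)=y(\sigma^nz)$ eventually has period $a-b$.

Equivalent cells have the same eventual periods, and $\mathcal P$ is finite. So there is one $\lambda\ge1$ that is an eventual period of $n\mapsto y(\sigma^nu)$ for every $u\in M$.

\hd{Step 4: Simulation.}
For $h\in\mathbb N^k$ and $n\ge0$ put $w(h,n)=\sigma^nd_1^{h_1}\cdots d_k^{h_k}w$. Let $\epsilon_i$ be the $i$-th unit vector. By (\ref{eq:comm}) and Step~2,
\[\sigma^jd_i\,w(h,n)=w(h+\epsilon_i,\pi_in+j)\qquad(1\le i\le k).\]
Let $(q,n)\to(\hat q,\hat n)$ be a machine step from a non-final state, and let all entries of $h$ be positive. We claim that
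\[\val_q(w(h,n))=\val_{\hat q}(w(\hat h,\hat n))\]
for some $\hat h$ whose entries are smaller than those of $h$ by at most one. For an increment of counter $i$, apply (B3) at $U=w(h,n)$ and take $\hat h=h+\epsilon_i$. For a $\mathit{dec}$ instruction, apply (B3) at $U=w(h-\epsilon_i,\lfloor n/\pi_i\rfloor)$. Take $\hat h=h-\epsilon_i$ if $\pi_i$ divides $n$, and $\hat h=h$ otherwise.

Now suppose that $W_e$ is infinite. Then there are multiples $n_+$ and $n_-$ of $\lambda$ such that the machine reaches $q_+$ from $(q_0,n_+)$ and $q_-$ from $(q_0,n_-)$. Let $T$ bound the lengths of both runs, and put $h=(T,\dots,T)$. Multiplying $n_\pm$ by a number $a$ coprime to $\pi_1\cdots\pi_k$ changes no counter. So the claim and (B4) give
\[y(w(h,an_+))=0,\qquad y(w(h,an_-))=1\]
for all such $a$. For large $a$ this contradicts Step~3, applied to $u=w(h,0)$.
\qed}\end{theorem}

\begin{corollary}{\rm
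For a finite signature with a constant, termination of one rule over finite terms is decidable iff all symbols have arity at most one.
}\end{corollary}

\section{Linear Arithmetic and the Misbehavior Condition}\label{sec:arith}

A conjunction of linear inequalities cannot branch. But to check a guard, the solver has to optimize over all solutions of the store. We let this optimization run a counter machine.

\subsection{A Lemma on Maxima of Affine Maps}

The construction subtracts a common offset from the coordinates in order to avoid negative coefficients. This device is known from~\cite{balaji}. A perfect square detects when a timer expires. A similar identity drives the integer clock of~\cite{kowZ}.

\begin{lemma}\label{lem:max}{\rm
Given a counter machine and one of its states $q_*$, one can compute finitely many non-negative rational matrices $A_j$, rational vectors $c_j$ and a unit coordinate vector $u$ such that the sequence
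\[v_0=0,\qquad v_{i+1}=\max_j\,(A_jv_i+c_j),\]
with the maximum taken in each coordinate, has the following properties.
\begin{enumerate}
\item[(a)] It is bounded, and $u\cdot v_i\in\{0,1\}$ for all $i$.
\item[(b)] We have $u\cdot v_i=1$ infinitely often iff the run from $(q_0,1)$ is in state $q_*$ infinitely often.
\item[(c)] If this run reaches a final state, the sequence takes finitely many values.
\end{enumerate}

\pf Following Conway~\cite{conway}, give each state a new prime, and encode a configuration by multiplying its number by the prime of its state. Let $b$ be the product of all primes in use. The residue $\rho$ of a code $n$ modulo $b$ determines the state and the zero tests. So the next code is $a_\rho n/b$, for a positive integer $a_\rho$. Put $a_\rho=b$ for residues that belong to no code. Let $R$ be the set of residues that belong to $q_*$.

We simulate the machine step from the code $n$ by counting a timer $t$ down from $n$ to $0$. Put $\lambda=2^b\ge4$, $z=\lambda^{-t}$ and $s=n-t$. Write $\langle F\rangle$ for $1$ if $F$ is true and for $0$ otherwise. The pair $(n,t)$ is represented by the vector with coordinates
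\begin{gather*}
E=-z^2,\qquad Z=2z-z^2,\\
P_\rho=2^{-a_\rho s}-z^2,\qquad M_\rho=-4^{-a_\rho s}-z^2,\qquad I_\rho=\langle s\equiv\rho\rangle-z^2
\end{gather*}
for all residues $\rho$, and an output coordinate $O\in\{0,1\}$. All coordinates lie in $[-2,1]$.

The first affine map is the \emph{tick}:
\begin{align*}
E'&=\lambda^2E, & P'_\rho&=2^{-a_\rho}P_\rho+(\lambda^2-2^{-a_\rho})E,\\
Z'&=\lambda Z+(\lambda^2-\lambda)E, & M'_\rho&=4^{-a_\rho}M_\rho+(\lambda^2-4^{-a_\rho})E,\\
O'&=0, & I'_\rho&=I_{\rho-1}+(\lambda^2-1)E.
\end{align*}
It replaces $z$ by $\lambda z$ and $s$ by $s+1$. For $t>0$ it yields the vector of $(n,t-1)$ with output $0$. For $t=0$ we have $z=1$, and all new coordinates except $O'$ are at most $\max(1-\lambda^2,2\lambda-\lambda^2)\le-8$.

For each residue $\rho$ there is a \emph{reset}. With $\Delta=64(Z-1)+8I_\rho$, it is
\begin{align*}
E'&=M_\rho+1+\Delta, & P'_\eta&=1+E',\\
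Z'&=2(P_\rho+1)+E', & M'_\eta&=-1+E',\\
O'&=\langle\rho\in R\rangle+\Delta, & I'_\eta&=\langle\eta=0\rangle+E'
\end{align*}
for all residues $\eta$. All these maps have non-negative linear parts.

Let $t=0$ and $n\equiv\rho$, and let $n'$ be the next code. Then $\Delta=0$, $P_\rho+1=\lambda^{-n'}$ and $M_\rho+1=-\lambda^{-2n'}$. So the reset yields the vector of $(n',n')$ with output $\langle\rho\in R\rangle$. In all other cases $\Delta\le-8$. Indeed, if $t=0$ and $n\not\equiv\rho$, then $Z=1$ and $I_\rho=-1$. If $t>0$, then $Z=1-(1-z)^2\le3/4$ and $I_\rho\le1$. In these cases every coordinate of the reset is at most $6-8=-2$.

Hence the maximum of all maps is the tick if $t>0$, and the correct reset if $t=0$. We start with the vector of $(n_0,n_0)$ and output $0$, where $n_0$ is the code of $(q_0,1)$. Finally we translate the coordinates so that this vector becomes $0$. This changes neither the linear parts nor the output. With $u$ the unit vector of $O$, properties (a) to (c) follow.
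\qed}\end{lemma}

\subsection{Undecidability Theorem}

\begin{theorem}\label{th:arith}{\rm
For linear arithmetic over each of $\QQ$, $\RR$ and $\ZZ$, termination of one rule is $\Pi^0_2$-complete. This holds even for rules whose application never leads to a failed state. It also holds if only goals with one $p$-atom are admitted.

\pf Take the data of Lemma~\ref{lem:max}, and let $d\ge1$ be a common denominator of their entries. With vectors of variables $\bar X$, $\bar X'$ and $\bar Y_j$, the rule is
\begin{align*}
p(\bar X,S,W)\simp{}&\bar X\ge0\land S\ge1\land W\ge0\com\\
&\textstyle\bigwedge_j\bar Y_j\ge0\ \land\ \sum_j\bar Y_j=\bar X\ \land\ \bar X'=d\big(Su+\sum_jA_j^{T}\bar Y_j\big)\ \land\\
&\textstyle S'=dS\ \land\ W'=d\big(W-\sum_jc_j\cdot\bar Y_j\big)\ \land\ p(\bar X',S',W').
\end{align*}
When the guard is implied, every solution of the store extends to the next store, with an arbitrary non-negative splitting of $\bar X$. So a step never fails.

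Put $o_n=\sum_{i<n}u\cdot v_i$. Start with values $(x,s,w)$, where $x\ge0$ and $s\ge1$, and apply the body constraint $n$ times. The inequalities $\bar X\ge0$ and $S\ge1$ are preserved. We claim that the least possible final value of $W$ is
\begin{equation}\label{eq:min}
d^n\,(w-x\cdot v_n-s\,o_n).
\end{equation}
This is clear for $n=0$. For $n+1$ steps, let $(y_j)$ be the first splitting. By induction, the least final value for this splitting is
\[\textstyle d^{n+1}\big(w-\sum_jy_j\cdot(A_jv_n+c_j)-s\,o_{n+1}\big).\]
The greatest value of the sum is $x\cdot v_{n+1}$. It is attained by giving each coordinate of $x$ entirely to a maximizing $j$, which is possible in all three domains. This proves the claim.

If all $o_n$ are at most some integer $N$, then by (\ref{eq:min}) the guard is always implied in the computation of $p(0,1,N)$. So this goal does not terminate.

Now let $o_n$ be unbounded, and suppose that some goal has an active thread. Take a solution of the store just before the first step of this thread, with argument values $(x,s,w)$. They satisfy the guard. Since $v_n$ is bounded, (\ref{eq:min}) is negative for some $n$. Extend the solution along the computation. Use the minimizing splittings in the first $n$ steps of this thread, and arbitrary splittings in the other threads. Before the next step of the thread, the store then has a solution with $W<0$. This contradicts the guard.

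So the rule terminates iff $o_n$ is unbounded, that is, iff the machine is in state $q_*$ infinitely often. Take a machine that enumerates $W_e$ and passes through $q_*$ once for each new element. Together with Lemma~\ref{lem:upper}, this proves the theorem.
\qed}\end{theorem}

\subsection{Consequences for the Misbehavior Condition}

Consider a rule $p(\bar X)\simp C\com B\land p(\bar X')$ whose guard has no local variables, and a constraint $Q$ on the head variables. The general misbehavior condition of~\cite{behave} then reads
\[\exists\,(Q\land C\land B)\ \land\ \forall\,\big(Q\land C\land B\to Q(\bar X')\land C(\bar X')\big).\]

\begin{theorem}\label{th:Q}{\rm
The following holds for linear arithmetic over each of $\QQ$, $\RR$ and $\ZZ$.
\begin{enumerate}
\item[(a)] It is undecidable whether some $Q$ on the head variables satisfies the misbehavior condition for a given rule. Here $Q$ may range over conjunctions of linear inequalities or over any larger class of relations.
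\item[(b)] There is a non-terminating rule for which no first-order formula $Q$ of linear arithmetic on the head variables satisfies the condition.
\end{enumerate}

\pf We use the rules of Theorem~\ref{th:arith}. If any relation $Q$ satisfies the condition, then all body steps from a solution of $Q\land C$ stay within the guard. By (\ref{eq:min}), $o_n$ is then bounded.

For (a), take machines with two final states $q_+$ and $q_-$, and put $q_*=q_+$. If the run from $(q_0,1)$ reaches $q_+$, then $o_n$ is unbounded and there is no $Q$. If it reaches $q_-$, there are only finitely many pairs $(v_n,o_n)$. Then
\[\textstyle Q\ =\ \bigwedge_n\,(W\ge\bar X\cdot v_n+S\,o_n)\]
is a finite conjunction of linear inequalities. By (\ref{eq:min}), $Q\land C$ describes exactly the values from which all sequences of body steps stay within the guard. This set is non-empty and closed under body steps, so $Q$ satisfies the condition. The machines that reach $q_+$ and those that reach $q_-$ are recursively inseparable~\cite{rogers}. This proves (a).

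For (b), the condition is decidable for each first-order $Q$. So the rules that have such a $Q$ are recursively enumerable. Among the rules constructed from the sets $W_e$, those with a $Q$ are non-terminating. But the indices $e$ of the non-terminating rules are not recursively enumerable. So one of these rules has no such $Q$.
\qed}\end{theorem}

\section{Conclusions}

We determined when termination of one linear direct recursive CHR rule is decidable over finite terms, for every finite signature with a constant. With unary function symbols there is an exact and decidable condition. It compares the speeds at which the rule consumes and produces periodic words. With one symbol of higher arity, the problem is as hard as termination of arbitrary programs.

The same hardness holds for linear inequalities. There we also showed that the search for a constraint satisfying the misbehavior condition is undecidable, and that the condition misses some non-terminating rules even with first-order constraints. Over finite terms, the rationals and the reals, the corresponding problems without an asking guard are decidable. The hardness is thus caused by the guard.

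\hd{Future Work.}
The proof of Theorem~\ref{th:terms} uses that no term contains itself, so it does not cover rational trees. Theorem~\ref{th:unary} concerns goals with any number of calls. Example~\ref{ex:intro} shows that goals with one call need a different condition. We have not determined the complexity of the unary case. It would also be useful to know for which small numbers of numerical arguments termination is decidable.

\end{document}
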